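# Online Algorithm Selection with Unbounded Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithm selection, where a learner must solve an adversarial stream of instances with $n$ solvers and sees only the outcomes of its own runs. Known sublinear regret bounds grow with the largest runtime of any solver, so one non-terminating run makes them vacuous. We remove this dependence with two parameter-free algorithms, `RTS-R` and `RTS-L`. The regret of `RTS-R` depends only on the runtime of the fastest solver on each instance. The regret of `RTS-L` has leading term $O(\sqrt{nV})$, where $V$ is the sum of squared runtimes of *any* solver, or of any fixed interleaving of solvers. Both leading terms are optimal up to constants. The analysis rests on a uniformly random timeout, whose savings cancel the variance term of a bandit algorithm. The results extend to feature-based selection. They also show that the multiplicative overhead of universal search can be amortized to $1+o(1)$.

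## 1 Introduction

Algorithm selection [Ric76] is the task of deciding which solver to run on an instance of a hard problem, such as satisfiability, planning or integer programming. In its online form, instances arrive one at a time, and the learner tries to spend little more total time than the best solver in hindsight. This resembles an adversarial bandit problem [ACFS02] in which the losses are runtimes. Runtimes, however, have no natural upper bound. A solver that is fast on most instances may take exponentially long on the next one, or never halt.

Gagliolo and Schmidhuber [GS08] removed the need to *know* the largest runtime, but their regret still *grows* with it. Later bandit algorithms for unbounded losses have the same limitation. Adding one useless solver to the pool can therefore destroy the guarantee. Running all solvers in parallel, as in universal search [Lev73], is safe against useless solvers but loses a factor of $n$. This leaves the following question, to which we know no earlier answer:

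> Can a learner solve **every** instance and match the best solver with **optimal** regret, **however slowly** the other solvers run?

We answer it affirmatively. Let $r_{t,i}$ be the runtime of solver $i$ on instance $t$, and let $L^\star$ be the total time of the best solver. Write $r_\infty=\max_{t,i}r_{t,i}$ and $m_\infty=\max_t\min_i r_{t,i}$.

| Algorithm | Needs a runtime bound | Allows infinite runtimes | Leading term of the regret |
|---|---|---|---|
| Round robin | No | Yes | $(n-1)L^\star$ |
| [GS08] | No | No | $\widetilde O(\sqrt{n r_\infty L^\star})$ |
| [CZ23] | No | No | $\widetilde O\big(\sqrt{n\sum_t\max_i r_{t,i}^2}\big)$ |
| [Zha26] | Yes | No | $O(\sqrt{n r_\infty L^\star})$ |
| **`RTS-R`** | No | Yes | $O\big(n^{3/2}\sqrt{\sum_t\min_i r_{t,i}^2}\big)$ |
| **`RTS-L`** | No | Yes | $O\big(\min\big\{\sqrt{n\min_i\sum_t r_{t,i}^2},\ n\sqrt{m_\infty L^\star}\big\}\big)$ |

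*Table 1: Regret against the best solver. The rows [CZ23] and [Zha26] are bandit bounds applied to runtimes.*

Our contributions are the following.

1. We introduce **Random Timeout Selection** (`RTS`), which interrupts the chosen solver at a random time and then calls a backup procedure. Its regret is controlled by the second moment of the *backup*, however heavy-tailed the comparator is. A round-robin backup gives `RTS-R`.
2. We construct a backup that learns to be within a constant factor of every fixed interleaving of solvers. The resulting algorithm, `RTS-L`, has a leading term that is never worse, up to constants, than the bandit bounds in Table 1.
3. We prove matching lower bounds for these leading terms, even for learners that may pause and resume solvers.
4. For countably many solvers, we obtain an amortized universal search with overhead $1+o(1)$.

## 2 Problem Setup and Related Works

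Write $[n]=\{1,\dots,n\}$, and let $\Delta_N$ be the probability simplex in $\mathbb R^N$. The notation $O(\cdot)$ hides only universal constants. We use $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before round $t$.

**Online algorithm selection.** There are $n\ge2$ solvers and $N\ge n$ *selectors*, which are rules that recommend a solver for each instance. For each $t\in[T]$, an oblivious adversary fixes runtimes $r_{t,i}\in\{1,2,\dots\}\cup\{\infty\}$ and recommendations $a_t:[N]\to[n]$. We assume only that each instance can be solved:
$$m_t:=\min_i r_{t,i}<\infty .$$
The runtime of selector $e$ is $r_t(e)=r_{t,a_t(e)}$. The *basic setting* of Table 1 has $N=n$ and $a_t(e)=e$.

In round $t$ the learner sees $a_t$ and makes runs until one succeeds. A run of solver $i$ with cutoff $\tau$ costs $\min(r_{t,i},\tau)$ and succeeds if $r_{t,i}\le\tau$. The learner observes the cost and whether the run succeeded. Only solver time is charged. If $C_t$ is the cost of round $t$, the regret is
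$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T C_t\Big]-L^\star,\qquad L^\star=\min_{e\in[N]}\sum_{t=1}^T r_t(e).$$
Our algorithms know only $n$ and $N$, and they never resume an interrupted run.

**Schedules.** A schedule $\sigma$ is an infinite sequence of selectors, which receive one step each in that order. Let $\sigma_e(u)$ count the occurrences of $e$ among the first $u$ entries, and define
$$c_t(\sigma)=\min\{u:\sigma_e(u)\ge r_t(e)\text{ for some }e\},\qquad V(\sigma)=\sum_{t=1}^T c_t(\sigma)^2,\qquad M(\sigma)=\max_{t\le T}c_t(\sigma).$$
A single selector is a constant schedule. Every schedule satisfies $c_t(\sigma)\ge m_t$.

### 2.1 Related Works

**Algorithm selection and scheduling.** The closest work is [GS08], which we discuss in Appendix A. Streeter and Golovin [SG08] learn schedules online under a known time limit and compete with four times the cost of the best schedule. Tornede, Bengs and Hüllermeier [TBH22] adapt linear contextual bandits to runtimes censored at a given timeout. Work on algorithm configuration [KLL17] handles heavy tails for i.i.d. instances, with guarantees stated for capped runtimes.

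**Bandits with unbounded losses.** Algorithms that need no bound on the losses appear in [HS23, PA22, CZ23]. For non-negative losses, Chen and Zhang [CZ23] obtain regret $\widetilde O\big(\sqrt{n\sum_t\|\ell_t\|_\infty^2}\big)$. For bounded losses, Zhang [Zha26] obtains the optimal first-order leading term. A bandit learner must pay the whole loss of the arm it pulls, so it cannot avoid some dependence on the worst arm.

**Universal search and restarts.** Levin's search [Lev73] matches any program up to a factor exponential in the program's length. Hutter [Hut02] reduces this factor to a small constant for programs with provable time bounds. Restarting is a classical way to speed up a single randomized process [LSZ93], and random restart times have been studied for that purpose [Reu16]. We use random interruption to pay for the cost of learning.

## 3 Algorithm and Analysis

Both algorithms consist of a master and a backup. The master picks a solver and runs it with a timeout. If that run fails, the backup solves the instance.

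The master uses Follow-the-Regularized-Leader (FTRL) over selectors with the Tsallis regularizer [AB09, Kal14]:
$$\Psi(w)=-\frac{1}{q(1-q)}\sum_{e=1}^N w_e^q,\qquad q=1-\frac1\Lambda,\qquad \Lambda=2+\ln\frac Nn .$$
In the basic setting, $\Lambda=2$ and $q=1/2$.

### 3.1 Random timeouts

FTRL pays a stability term proportional to the square of the observed loss. A fixed cutoff caps this term, but it does nothing for runtimes just below the cutoff. A cutoff drawn uniformly from $[0,B]$ lowers the expected cost of *every* runtime $r\le B$ to $r-r^2/(2B)$. This saving is quadratic, like the stability term. Algorithm 1 spends part of it on stability and keeps the rest as a *credit* $s_t$, which pays for the backup.

---

**Algorithm 1: `RTS`, Random Timeout Selection**

Start an epoch with budget $R=1$. At the start of every epoch, set $\eta=2\Lambda N^{1-q}/R$, $\hat L=\mathbf 0$ and $F=S=0$, and create a fresh copy of the backup.

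For $t=1,2,\dots$:

1. Compute $w_t=\arg\min_{w\in\Delta_N}\langle\hat L,w\rangle+\Psi(w)/\eta$ and $p_{t,i}=\sum_{e:a_t(e)=i}w_{t,e}$.
2. Draw $i_t\sim p_t$. Set $B_t=p_{t,i_t}^q/(5\eta)$ and draw $\theta_t$ uniformly from $[0,B_t]$.
3. Run $i_t$ with cutoff $\theta_t$, at cost $\ell_t=\min(r_{t,i_t},\theta_t)$.
4. If the run fails, call the backup and let $f_t$ be its cost. Otherwise set $f_t=0$.
5. Set $s_t=\ell_t^2/(4B_t)$ and $\hat\ell_{t,e}=\mathbb 1\{a_t(e)=i_t\}\,(\ell_t+2s_t)/p_{t,i_t}$.
6. Add $\hat\ell_t$ to $\hat L$, $f_t$ to $F$, and $s_t$ to $S$.
7. If $F-S>R$, close the epoch and start a new one with budget $2(F-S)$.

---

We need one property of the backup. Suppose a fresh copy is called, in order, on a random set $\mathcal I\subseteq[T]$. Whether $t\in\mathcal I$ may depend on everything that has happened so far, but not on the copy's future random bits. For deterministic $\mathbf c\in\mathbb R_+^T$, $A\ge0$ and $\bar f\ge1$, call the backup **$(\mathbf c,A,\bar f)$-efficient** if every call costs at most $\bar f$ and every such $\mathcal I$ satisfies
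$$\mathbb E\Big[\sum_{t\in\mathcal I}f_t\Big]\le\mathbb E\Big[\sum_{t\in\mathcal I}c_t\Big]+A.\tag{1}$$
The master does not need to know these parameters.

The *round-robin backup* runs every solver with cutoff $2^k/n$, for $k=0,1,\dots$, until one succeeds. It costs at most $4nm_t$, so it is efficient with $c_t=4nm_t$, $A=0$ and $\bar f=4nm_\infty$. We call Algorithm 1 with this backup `RTS-R`.

**Theorem 1.** *With a $(\mathbf c,A,\bar f)$-efficient backup, Algorithm 1 satisfies*
$$\mathcal R_T\le O\big(\sqrt{n\Lambda}\,\|\mathbf c\|_2+A+\bar f\big).$$
*In particular, `RTS-R` satisfies*
$$\mathcal R_T\le O\Big(n^{3/2}\sqrt{\Lambda\textstyle\sum_{t=1}^T m_t^2}\Big).\tag{2}$$

The bound (2) involves only the fastest solver on each instance. The comparator's own runtimes do not appear in it.

**Proof sketch of Theorem 1.** For a selector $e$ with finite total runtime, we write
$$\sum_t\big(C_t-r_t(e)\big)=\underbrace{\sum_t\big(\hat\ell_{t,e}-r_t(e)\big)}_{\text{(I)}}+\underbrace{\sum_t\big(\ell_t+s_t-\hat\ell_{t,e}\big)}_{\text{(II)}}+\underbrace{\sum_t(f_t-s_t)}_{\text{(III)}}.\tag{3}$$

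**Bounding (I).** The estimator includes the surcharge $2s_t$, but the timeout saves at least that much in expectation. So (I) has non-positive mean, by the first inequality below.

**Lemma 1.** *Let $r\in(0,\infty]$ and let $\theta$ be uniform on $[0,B]$. Put $\ell=\min(r,\theta)$, $s=\ell^2/(4B)$ and $y=\min(r,B)$. Then*
$$\mathbb E[\ell+2s]\le r,\qquad \mathbb E[s]\ge\frac{y^2}{12B},\qquad \mathbb P(\theta<r)=\frac yB .$$

**Bounding (II).** Our choice of $B_t$ makes the stability term at most $s_t$, which is half the surcharge.

**Lemma 2.** *For every selector $e$, the rounds $t\le T$ of an epoch with budget $R$ satisfy $\sum_t(\ell_t+s_t-\hat\ell_{t,e})\le R$.*

**Bounding (III).** By Lemma 1, the probability of a timeout is linear in $y$, while the credit is quadratic in $y$. The expected backup cost therefore grows only as the square root of the accumulated credit. An epoch with a large budget is then unlikely to close.

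**Lemma 3.** *Given the history at the start of an epoch with budget $R$, the probability that the epoch closes by round $T$ is at most $\big(90\sqrt{n\Lambda}\,\|\mathbf c\|_2+2A\big)/R$.*

Terms (II) and (III) are each at most twice the last budget, and Lemma 3 bounds its expectation. Appendix B gives the full proof.

### 3.2 A learned backup

Round robin can be $n$ times slower than a good solver, and (2) inherits this factor. By Theorem 1, however, the backup only has to be good up to a constant factor. Algorithm 2 achieves this against all schedules at once. It works in levels of doubling length. At each level, a copy of Exp4 [ACFS02] learns which runs succeed most often per unit of time.

---

**Algorithm 2: Learned Backup**

Let $J=\lceil\log_2n\rceil$ and $d=nJ$. A *probe* is a pair $\alpha=(i,j)\in[n]\times\{0,\dots,J-1\}$. The *experts* are the pairs $z=(e,j)\in[N]\times\{0,\dots,J-1\}$ and one extra expert $0$, so there are $D=NJ+1$ of them. Each level keeps its own scores $G_z$, initially zero.

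On instance $t$, let $\xi_{(e,j)}$ be the point mass on the probe $(a_t(e),j)$, and let $\xi_0$ be uniform over probes.

For levels $k=0,1,\dots$, with $b=2^k$ and $\tau_j=2^{-j}b$:

1. *Sweep.* Run every solver with cutoff $b/n$. Return if one succeeds.
2. Compute the distribution $v_z\propto\exp(G_z/(4d))$ and set $x=\frac34\sum_zv_z\xi_z+\frac14\xi_0$.
3. *Probing.* Draw $\alpha=(i,j)$ with probability proportional to $x_\alpha/\tau_j$, and run solver $i$ with cutoff $\tau_j$. Repeat independently until a run succeeds or the cutoffs drawn sum to at least $16b$.
4. If a probe $\alpha$ succeeded, add $\xi_z(\alpha)/x_\alpha$ to $G_z$ for every $z$, and return.

---

We call Algorithm 1 with this backup `RTS-L`.

**Theorem 2.** *`RTS-L` satisfies (2). Simultaneously for all schedules $\sigma$, it also satisfies*
$$\mathcal R_T\le O\Big(\sqrt{n\Lambda\,V(\sigma)}+nM(\sigma)\log^2n\,\log N\Big).$$

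The regret is still measured against the best selector, with coefficient one on $L^\star$. The schedule $\sigma$ need not be related to that selector. Two choices of $\sigma$ give the last row of Table 1.

**Corollary 1.** *In the basic setting, `RTS-L` satisfies*
$$\mathcal R_T\le O\Big(\min_{i\in[n]}\Big\{\sqrt{n\textstyle\sum_tr_{t,i}^2}+n\log^3n\cdot\max_tr_{t,i}\Big\}\Big)$$
*and, when $L^\star<\infty$,*
$$\mathcal R_T\le O\big(n\sqrt{m_\infty L^\star}+n^2m_\infty\log^3n\big).$$

For fixed $n$, the expected total time is thus at most $(1+o(1))L^\star$ whenever $m_\infty=o(L^\star)$.

**Proof sketch of Theorem 2.** By Theorem 1, it is enough to prove the following.

**Lemma 4.** *A call to Algorithm 2 on instance $t$ costs at most $72nm_t$. For every schedule $\sigma$ with $M(\sigma)<\infty$, Algorithm 2 is efficient with*
$$c_t=180\,c_t(\sigma),\qquad A=162\,nM(\sigma)J^2\ln D,\qquad\bar f=72\,nM(\sigma).$$

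Suppose level $k$ often fails on instances that $\sigma$ solves within time $2^k$. Then the experts that imitate $\sigma$ collect large scores. Exp4, however, keeps every score below twice the number of successful probes plus an additive term. Up to that term, such failures make up at most a quarter of the calls that reach the level. Costs only double from one level to the next, so the resulting series converges. Appendix C gives the full proof.

### 3.3 Lower bounds

Parts (a) and (b) below hold even if the learner knows the parameters and may pause and resume solvers for free.

**Theorem 3.** *There is a universal constant $\kappa>0$ such that the following hold.*

*(a) Let $N=n^\beta$ for an integer $\beta\ge1$, let $M\ge3$ be an integer, and let $V\ge\beta M^2$. For every learner there is a sequence on which some selector $e$ has $\sum_tr_t(e)^2\le V$ and $\max_tr_t(e)\le M$, and*
$$\mathcal R_T\ge\kappa\big(\sqrt{\beta nV}+\beta nM\big).$$
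*For $\beta=1$ the sequence is in the basic setting.*

*(b) In the basic setting with $T\ge n\ge6$, for every learner there is a sequence with all $m_t=1$ and $L^\star\le nT/2$ on which $\mathcal R_T\ge\kappa\,n^{3/2}\sqrt T$.*

*(c) In the basic setting with $n=2$ and $T\ge9$, for every learner that never interrupts a run there is a sequence with all $r_{t,1}=2$ and all $r_{t,2}\le1+\sqrt T$ on which $\mathcal R_T\ge\kappa\,T^{3/4}$.*

In the basic setting, Corollary 1 and part (a) show that the minimax regret is $\Theta(\sqrt{nV})$ once $V\ge nM^2\log^6n$. For every $V\ge M^2$, they determine it up to a factor $O(\log^3n)$. Part (b) shows that (2) and the term $n\sqrt{m_\infty L^\star}$ are tight. On the sequences of part (c), both of our algorithms have regret $O(\sqrt T)$. Interruption therefore helps even when no single runtime exceeds the order of the target regret.

### 3.4 Infinitely many solvers

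Now let the solvers be $1,2,\dots$, for example all programs, each followed by a check of its output.

**Corollary 2.** *There is a learner with the following property. Let $j$ be any solver that halts on every instance of an infinite stream. Let $L_j$, $V_j$ and $M_j$ be the sum, the sum of squares and the maximum of its first $T$ runtimes. Then for all $T\ge2$,*
$$\mathbb E\Big[\sum_{t=1}^TC_t\Big]\le L_j+O\big(\sqrt{V_j}\log T+M_j\log^3T\big)+K_j,$$
*where $K_j<\infty$ depends only on $j$ and the first $2^j$ instances.*

We have $V_j\le M_jL_j$ and $L_j\ge T$. The right side is therefore $(1+o(1))L_j$ whenever $M_j\log^3T=o(L_j)$. No provable time bound for $j$ is required.

## 4 Conclusion

Random timeouts make the regret of online algorithm selection independent of the slow solvers, with optimal leading terms in the basic setting. Some gaps remain. The additive term in Theorem 2 exceeds our lower bound by a factor $O(\log^3n)$. For $N=n^\beta$ with $\beta>1$, the leading terms differ by a factor $O(\sqrt{\log n})$. Our guarantees hold in expectation against an oblivious adversary, and the constants are large and unoptimized. High-probability bounds are a natural next step.

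## A Additional Discussion of Closely Related Works

### A.1 Comparison to [GS08]

The arms in [GS08] may themselves be time-sharing portfolios, which suggests a simple way to handle infinite runtimes. Replace solver $i$ by a portfolio that gives it a share $1-\gamma$ and spreads the rest evenly. Up to rounding, this portfolio takes time at most $\min\{r_{t,i}/(1-\gamma),\,nm_t/\gamma\}$.

A bandit bound with leading term $\sqrt{nr_\infty L^\star}$ then gives regret of order $\gamma L^\star+n\sqrt{m_\infty L^\star/\gamma}$. Even for the best $\gamma$, this is of order $(n^2m_\infty)^{1/3}(L^\star)^{2/3}$. Corollary 1 improves the exponent of $L^\star$ to the optimal $1/2$ without tuning.

### A.2 Techniques taken from earlier work

Second-order surcharges on loss estimates are used in [WL18], among others. There the comparator pays for the surcharge, whereas here the timeout does. Lemma 2 uses the fact that the FTRL stability bound holds for non-negative estimates of any size, which [CZ23] also exploits for unbounded losses.

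Ranking runs by successes per unit of time is the greedy principle of [FLT04, SG08]. Lemma 5 is the Exp4 analysis of [ACFS02], read pathwise. The lower bounds adapt the change of measure in [ACFS02] and the block construction in [SL16].

## B Proof of Theorem 1

### B.1 Main proof

If $L^\star=\infty$ there is nothing to prove, so let $e$ attain $L^\star<\infty$. Let $R_1=1,R_2,\dots,R_H$ be the budgets, where epoch $H$ is the one in force after round $T$. That epoch may be empty. By step 7, $R_{h+1}>2R_h$, so $\sum_hR_h\le2R_H$.

We bound the three terms of (3).

- The weights $w_{t,e}$ are positive, so $p_{t,a_t(e)}>0$. Lemma 1 gives $\mathbb E_t[\hat\ell_{t,e}]=\mathbb E_t[\ell_t+2s_t\mid i_t=a_t(e)]\le r_t(e)$. Hence (I) has mean at most $0$.
- By Lemma 2, (II) is at most $\sum_hR_h\le2R_H$.
- A closed epoch $h$ contributes exactly $R_{h+1}/2$ to (III), and epoch $H$ contributes at most $R_H$. Hence (III) is at most $2R_H$.

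It follows that $\mathcal R_T\le4\,\mathbb E[R_H]$. Define
$$R^*=540\sqrt{n\Lambda}\,\|\mathbf c\|_2+12A+2\bar f>1 .$$
Before the last round of a closed epoch $h$ we have $F-S\le R_h$, so $R_{h+1}\le2(R_h+\bar f)$. Thus the first budget that reaches $R^*$, if there is one, is at most $3R^*$. Each later budget is at most three times its predecessor.

Let $X$ be the number of closed epochs with budget at least $R^*$. Then $R_H\le3^{X+1}R^*$. By Lemma 3, an epoch with such a budget closes with conditional probability at most $1/6$, so $\mathbb P(X\ge k)\le6^{-k}$. Therefore
$$\mathbb E[R_H]\le3R^*\sum_{k\ge0}3^k6^{-k}=6R^*,\qquad\text{and}\qquad\mathcal R_T\le24R^*.$$
For (2), substitute $c_t=4nm_t$, $A=0$ and $\bar f=4nm_\infty\le\|\mathbf c\|_2$. ∎

### B.2 Proofs of the technical lemmas

#### B.2.1 Proof of Lemma 1

We have $\mathbb P(\ell>u)=1-u/B$ for $0\le u<y$, and $\ell\le y$ always. Hence
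$$\mathbb E[\ell+2s]=\int_0^y\Big(1+\frac uB\Big)\Big(1-\frac uB\Big)du\le y\le r .$$
Since $y\le B$, we also get
$$\mathbb E[s]=\int_0^y\frac u{2B}\Big(1-\frac uB\Big)du=\frac{y^2}{4B}-\frac{y^3}{6B^2}\ge\frac{y^2}{12B}.$$
The last claim holds because $\theta$ is uniform. ∎

#### B.2.2 Proof of Lemma 2

Number the rounds of the epoch $1,\dots,T'$. Let $\Phi_t(w)=\sum_{t'<t}\langle\hat\ell_{t'},w\rangle+\Psi(w)/\eta$, and let $w_t$ minimize $\Phi_t$ over $\Delta_N$, for $t\le T'+1$.

The partial derivative of $\Psi$ in $w_e$ tends to $-\infty$ as $w_e\to0$. So $w_t$ has positive entries, and $\nabla\Phi_t(w_t)$ is a multiple of the all-ones vector. With $D_\Psi$ the Bregman divergence, this gives
$$\Phi_{t+1}(w_{t+1})-\Phi_t(w_t)=\langle\hat\ell_t,w_{t+1}\rangle+\frac1\eta D_\Psi(w_{t+1},w_t).$$

Put $\delta_e=\max(w_{t,e}-w_{t+1,e},0)$. The second derivative of $\Psi$ in coordinate $e$ is $w_e^{q-2}$, which is positive and decreasing. Hence $D_\Psi(w_{t+1},w_t)\ge\frac12\sum_ew_{t,e}^{q-2}\delta_e^2$. Since $\hat\ell_t\ge0$,
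$$\langle\hat\ell_t,w_t\rangle-\Phi_{t+1}(w_{t+1})+\Phi_t(w_t)\le\sum_e\Big(\hat\ell_{t,e}\delta_e-\frac{w_{t,e}^{q-2}\delta_e^2}{2\eta}\Big)\le\frac\eta2\sum_ew_{t,e}^{2-q}\hat\ell_{t,e}^2 .$$

As $2-q\ge1$, we have $\sum_{e:a_t(e)=i_t}w_{t,e}^{2-q}\le p_{t,i_t}^{2-q}$. Also $\ell_t\le B_t$, so $\ell_t+2s_t\le\frac32\ell_t$. The right side above is therefore at most
$$\frac\eta2\,p_{t,i_t}^{-q}\cdot\frac94\ell_t^2=\frac{9\ell_t^2}{40B_t}\le s_t .$$

Now use $\langle\hat\ell_t,w_t\rangle=\ell_t+2s_t$ and sum over $t$:
$$\sum_{t=1}^{T'}(\ell_t+s_t)\le\Phi_{T'+1}(w_{T'+1})-\Phi_1(w_1)\le\sum_{t=1}^{T'}\hat\ell_{t,e}+\frac{N^{1-q}}{\eta\,q(1-q)}.$$
The second step compares $w_{T'+1}$ with the point mass on $e$ and uses $-N^{1-q}/(q(1-q))\le\Psi\le0$. Since $q\ge1/2$ and $1-q=1/\Lambda$, the last term is at most $2\Lambda N^{1-q}/\eta=R$. ∎

#### B.2.3 Proof of Lemma 3

All probabilities are conditional on the history at the start of the epoch.

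*Timeouts and credit.* Fix a round $t$ of the epoch. For solvers with $p_{t,i}>0$, put $B_{t,i}=p_{t,i}^q/(5\eta)$ and $y_{t,i}=\min(r_{t,i},B_{t,i})$. Sums over $i$ below run over these solvers. By concavity, and because $(N/n)^{1/\Lambda}\le\exp(1)$,
$$\sum_i\frac{p_{t,i}}{B_{t,i}}=5\eta\sum_ip_{t,i}^{1-q}\le5\eta n^q=\frac{10n\Lambda}{R}\Big(\frac Nn\Big)^{1/\Lambda}\le\frac{27.2\,n\Lambda}{R}.$$
Let $\pi_t=\mathbb P_t(\text{the backup is called in round }t)$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\pi_t^2=\Big(\sum_i\frac{p_{t,i}y_{t,i}}{B_{t,i}}\Big)^2\le\Big(\sum_i\frac{p_{t,i}}{B_{t,i}}\Big)\Big(\sum_i\frac{p_{t,i}y_{t,i}^2}{B_{t,i}}\Big)\le\frac{330\,n\Lambda}{R}\,\mathbb E_t[s_t].\tag{4}$$
We also have $s_t\le B_t/4\le1/(20\eta)\le R$.

*Backup cost up to a given amount of credit.* Let $S_{<t}$ be the credit accumulated in the epoch before round $t$. For $k\ge0$, let $\mathcal T_k$ be the set of rounds $t\le T$ of the epoch with $S_{<t}+R<2^{k+1}R$. This set is an initial segment of the epoch, and whether $t\in\mathcal T_k$ is known before round $t$. Because $s_t\le R$, we have $\sum_{t\in\mathcal T_k}s_t\le2^{k+1}R$.

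The calls made during $\mathcal T_k$ are the first calls to a fresh copy of the backup, so (1) applies to them. Together with Cauchy–Schwarz and (4), this yields
$$\begin{aligned}\mathbb E\sum_{t\in\mathcal T_k}f_t&\le\mathbb E\sum_{t\in\mathcal T_k}c_t\pi_t+A\\&\le\|\mathbf c\|_2\Big(\mathbb E\sum_{t\in\mathcal T_k}\pi_t^2\Big)^{1/2}+A\\&\le\|\mathbf c\|_2\sqrt{660\,n\Lambda\,2^k}+A .\end{aligned}$$

*Closing the epoch.* Suppose the epoch closes in round $t\le T$, so that $F>S_{<t}+R$ at that point. Choose $k\ge0$ with $2^kR\le S_{<t}+R<2^{k+1}R$. All rounds of the epoch then lie in $\mathcal T_k$, so $\sum_{t'\in\mathcal T_k}f_{t'}>2^kR$. By Markov's inequality and a union bound over $k$, the probability of closing is at most
$$\sum_{k\ge0}\frac{\|\mathbf c\|_2\sqrt{660\,n\Lambda\,2^k}+A}{2^kR}\le\frac{90\sqrt{n\Lambda}\,\|\mathbf c\|_2+2A}{R}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Main proof and statement of technical lemmas

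By the first claim of Lemma 4, Algorithm 2 is efficient with $c_t=72nm_t$, $A=0$ and $\bar f=72nm_\infty$. Theorem 1 then gives (2). For the bound in terms of $\sigma$ we may assume $M(\sigma)<\infty$. It follows from Theorem 1 and the second claim of Lemma 4, because $J^2\ln D=O(\log^2n\log N)$. ∎

The proof of Lemma 4 uses two facts about a single level.

**Lemma 5.** *If a level has had $W$ successful probes, its scores satisfy $\max_zG_z\le2W+6d\ln D$.*

**Lemma 6.** *Condition on the history at the start of step 3 of level $k$ on instance $t$. Let $\phi$ be the probability that this step ends without success. Every probe $\alpha=(i,j)$ with $r_{t,i}\le\tau_j$ is the successful probe with probability at least $16b\,\phi\,x_\alpha/\tau_j$.*

### C.2 Proofs of the technical lemmas

#### C.2.1 Proof of Lemma 4

At level $k$, the sweep costs at most $b$ and the probing costs at most $17b$. The sweep succeeds as soon as $b\ge nm_t$, so the last level visited has $b<2nm_t$. A call therefore costs at most $18\cdot2\cdot2nm_t=72nm_t$.

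Fix $\sigma$ and write $M=M(\sigma)$, so that $m_t\le M$ for all $t$. Fix a set of calls $\mathcal I$ as in (1). Let $Z_k$ be the expected number of calls that reach level $k$, and put
$$Y_k=\mathbb E\,\big|\{t\in\mathcal I:c_t(\sigma)>2^k\}\big|,\qquad P=\mathbb E\sum_{t\in\mathcal I}c_t(\sigma).$$

*One level.* Fix $k$, and let $b=2^k$, $u=\min(b,M)$ and $E=\{e:\sigma_e(u)>b/n\}$. We have $\tau_0=b$ and $\tau_{J-1}\le2b/n$. So every $e\in E$ has an index $j(e)$ with $\sigma_e(u)\le\tau_{j(e)}\le2\sigma_e(u)$. Using the scores of level $k$, define
$$Q=\sum_{e\in E}\tau_{j(e)}\,G_{(e,j(e))}.$$
This quantity starts at zero and never decreases. Since $\sum_{e\in E}\tau_{j(e)}\le2u$, Lemma 5 shows that its final value has mean at most $2u(2Z_k+6d\ln D)$.

Consider a call with $c_t(\sigma)\le b$ that reaches step 3 of this level. Then $c_t(\sigma)\le u$, so some selector $e$ has $r_t(e)\le\sigma_e(u)$. The sweep has failed, so $r_t(e)>b/n$ and hence $e\in E$. The probe $\alpha=(a_t(e),j(e))$ thus satisfies the hypothesis of Lemma 6. If it is the successful probe, $Q$ grows by at least $\tau_{j(e)}/x_\alpha$. The conditional expected increase of $Q$ is therefore at least $16b\phi$, where $\phi$ is the conditional probability that the call moves on to level $k+1$.

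Summing over these calls gives $16b(Z_{k+1}-Y_k)\le2u(2Z_k+6d\ln D)$. As $u\le b$,
$$Z_{k+1}\le Y_k+\frac14Z_k+\frac{3\min(2^k,M)}{4\cdot2^k}\,d\ln D.\tag{5}$$

*All levels.* We have $Z_{k+1}=0$ whenever $2^k\ge nM$, so $\Sigma=\sum_k2^kZ_k$ is finite. Multiply (5) by $2^{k+1}$ and sum over the $k$ with $2^k<nM$:
$$\Sigma\le Z_0+2\sum_k2^kY_k+\frac12\Sigma+\frac32\,d\ln D\sum_{k:\,2^k<nM}\min(2^k,M).$$

We bound the terms on the right.

- Since $c_t(\sigma)\ge1$, we have $Z_0\le P$.
- Since $\sum_{k:2^k<c}2^k\le2c$ for every $c>0$, we have $\sum_k2^kY_k\le2P$.
- At most $J$ powers of two lie in $[M,nM)$, so the last sum is at most $2M+JM\le3JM$.

Hence $\Sigma\le10P+9JMd\ln D$. The expected total cost is at most $18\Sigma\le180P+162\,nMJ^2\ln D$. ∎

#### C.2.2 Proof of Lemma 5

Let $\gamma=1/(4d)$. When a probe $\alpha$ succeeds, $G_z$ grows by $g_z=\xi_z(\alpha)/x_\alpha$. Since $x_\alpha\ge\gamma$, we have $\gamma g_z\le1$. Since $x_\alpha\ge\frac34\sum_zv_z\xi_z(\alpha)$ and $g_z\le1/x_\alpha=dg_0$,
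$$\sum_zv_zg_z\le\frac43,\qquad\sum_zv_zg_z^2\le\frac43\,dg_0 .$$
We use $\exp(y)\le1+y+y^2$ on $[0,1]$ and $\ln(1+y)\le y$. They show that $\ln\sum_z\exp(\gamma G_z)$ grows by at most $\gamma\big(\frac43+\frac13g_0\big)$. This potential starts at $\ln D$ and is always at least $\gamma\max_zG_z$. Therefore
$$\max_zG_z\le4d\ln D+\frac43W+\frac13G_0 .$$
Use $G_0\le\max_zG_z$ and rearrange. ∎

#### C.2.3 Proof of Lemma 6

Let $\zeta=\sum_{(i,j)}x_{(i,j)}/\tau_j$. Each draw equals $\alpha=(i,j)$ with probability $x_\alpha/(\tau_j\zeta)$, and the cutoff of a draw has mean $1/\zeta$.

The number of draws $\nu$ is a bounded stopping time. By Wald's identity, the sum of the cutoffs drawn has mean $\mathbb E[\nu]/\zeta$. This sum is at least $16b$ when the step fails, so $\mathbb E[\nu]/\zeta\ge16b\phi$.

If $r_{t,i}\le\tau_j$, then drawing $\alpha$ ends the step with success. Hence $\alpha$ is the successful probe with probability
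$$\sum_{h\ge1}\mathbb P(\nu\ge h)\,\frac{x_\alpha}{\tau_j\zeta}=\frac{x_\alpha}{\tau_j}\cdot\frac{\mathbb E[\nu]}{\zeta}\ge\frac{16b\,\phi\,x_\alpha}{\tau_j}.\qquad∎$$

## D Proof of Theorem 3

### D.1 Main proof and statement of a technical lemma

In parts (a) and (b), the learner allocates single steps and every solver keeps its progress. Such a learner can simulate any learner of Section 2 at no greater cost. We use random sequences and bound the expected regret against a hidden comparator. Some realization then has at least this regret.

Fix integers $u\ge1$ and $T\ge n$, and let $\varepsilon=\frac18\sqrt{n/T}$. Draw a hidden solver $i^*$ uniformly from $[n]$. Given $i^*$, draw independent runtimes $\rho_{t,i}\in\{2u,3u\}$ with
$$\mathbb P(\rho_{t,i}=2u)=\tfrac12+\varepsilon\,\mathbb 1\{i=i^*\}.$$
Let $I_t$ be the first solver to receive $2u$ steps in round $t$.

**Lemma 7.** *On these runtimes, a round in which $h$ solvers receive at least one step costs at least $\rho_{t,I_t}+h-1$. Moreover, every learner satisfies*
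$$\mathbb E\sum_{t=1}^T(\rho_{t,I_t}-\rho_{t,i^*})\ge\frac{u\sqrt{nT}}{32}.$$

**Part (a).** Put $V'=V/\beta\ge M^2$. We first build one block in which the hidden solver has maximum runtime at most $M$ and sum of squared runtimes at most $V'$.

If $V'\ge nM^2$, apply Lemma 7 with $u=\lfloor M/3\rfloor\ge M/5$ and $T=\lfloor V'/M^2\rfloor\ge\max\{n,V'/(2M^2)\}$. The expected regret is at least $\sqrt{nV'}/230$, and in this case $\sqrt{nV'}\ge nM$.

If $V'<nM^2$, use a single instance on which a uniformly random solver takes $M$ steps and all others never halt. The learner gets no information before it succeeds, so its expected cost is at least $M(n+1)/2$. The expected regret is at least $nM/4$, and in this case $nM\ge\sqrt{nV'}$.

In both cases, the block forces expected regret at least $(\sqrt{nV'}+nM)/460$.

Now concatenate $\beta$ independent blocks. Index the selectors by $[n]^\beta$, and let selector $(e_1,\dots,e_\beta)$ recommend $e_l$ throughout block $l$. Earlier blocks act only as internal randomness for the learner in a later block, so the bounds add. The selector formed by the hidden solvers has the required sum of squares and maximum. The expected regret against it is at least $(\sqrt{\beta nV}+\beta nM)/460$.

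**Part (b).** Take $u=\lfloor n/6\rfloor\ge n/11$, so that all $\rho_{t,i}\le n/2$. In each round, draw an independent uniform solver $U_t$. Set $r_{t,U_t}=1$, and $r_{t,i}=\rho_{t,i}$ for $i\ne U_t$. Then $m_t=1$ and $L^\star\le nT/2$.

Given a learner for $r$, define a learner for $\rho$ as follows. In round $t$, it follows the given learner on the runtimes $\rho_t$ until the instance is solved. It then draws $U_t$ itself. If $U_t$ received a step, it cuts the transcript at the first such step and marks that step as a success. It keeps the resulting transcript as the given learner's history. This reproduces exactly the law of the game on $r$.

Suppose the uncut round starts $h$ solvers, and write $\rho=\rho_{t,I_t}$. The $l$-th solver to be started receives its first step at time $l$ or later. Averaging over $U_t$ and using Lemma 7, the expected cost of the round on $r$ is at least
$$\Big(1-\frac hn\Big)(\rho+h-1)+\frac{h(h+1)}{2n}=\Big(1-\frac1n\Big)\rho+\frac1n+(h-1)\Big(1-\frac h{2n}-\frac{\rho-1}n\Big).$$
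The last term is non-negative, because $1\le h\le n$ and $\rho\le n/2$. The average of $r_{t,i^*}$ over $U_t$ is $(1-\frac1n)\rho_{t,i^*}+\frac1n$. By Lemma 7, the expected regret is at least $(1-\frac1n)u\sqrt{nT}/32\ge n^{3/2}\sqrt T/430$.

**Part (c).** Let $W=\lfloor\sqrt T\rfloor\ge3$ and $\delta=\frac18\sqrt{W/T}$. Under $\mathbb P_\pm$, set $r_{t,1}=2$ and $r_{t,2}=1+WX_t$, where the $X_t$ are independent Bernoulli variables with mean $(1\pm\delta)/W$.

The inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le16T\delta^2/W=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $T_2$ be the number of rounds in which the learner picks solver 2. The expected regrets against solver 1 under $\mathbb P_+$ and against solver 2 under $\mathbb P_-$ sum to
$$\delta\,\mathbb E_+[T_2]+\delta\,(T-\mathbb E_-[T_2])\ge\delta T/2 .$$
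One of them is at least $\delta T/4=\sqrt{WT}/32$, and $W\ge\sqrt T/2$. ∎

### D.2 Proof of Lemma 7

If $I_t$ solves the instance, the cost bound is immediate. Otherwise both $I_t$ and the successful solver receive at least $2u$ steps. The cost is then at least $4u+h-2\ge3u+h-1$, which proves the first claim.

For the second claim, we may fix the learner's random bits. Say that solver $i$ is *tested* in round $t$ when it receives its $2u$-th step. A test reveals $\rho_{t,i}$, and the test outcomes determine the whole transcript.

Let $\mathbb P_i$ be the law of the transcript given $i^*=i$, and let $\mathbb P_0$ be its law when $\varepsilon=0$. Let $X_i$ be the number of tests of solver $i$, and let $T_i=|\{t:I_t=i\}|$.

Under $\mathbb P_0$, each test ends its round with probability $1/2$, so $\sum_i\mathbb E_0[X_i]\le2T$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0[X_i]\le4\varepsilon^2\,\mathbb E_0[X_i].$$
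By Pinsker's inequality, $\mathbb E_i[T_i]\le\mathbb E_0[T_i]+T\varepsilon\sqrt{2\,\mathbb E_0[X_i]}$. Average over $i$, using $\sum_iT_i=T$ and Jensen's inequality:
$$\frac1n\sum_{i=1}^n\mathbb E_i[T_i]\le\frac Tn+2T\varepsilon\sqrt{\frac Tn}\le\frac{3T}4 .$$

The solver $I_t$ is determined before any runtime of round $t$ is revealed. Therefore
$$\mathbb E\sum_t(\rho_{t,I_t}-\rho_{t,i^*})=u\varepsilon\,\mathbb E[T-T_{i^*}]\ge\frac{u\varepsilon T}{4}=\frac{u\sqrt{nT}}{32}.\qquad∎$$

## E Proofs of the Corollaries

### E.1 Proof of Corollary 1

The first bound is Theorem 2 applied to constant schedules.

For the second, let $i^\star$ be the best solver. Let $\sigma$ give its odd steps to $i^\star$ and cycle through all solvers on its even steps. Then $c_t(\sigma)\le2\min(r_{t,i^\star},nm_t)$. Hence $V(\sigma)\le4nm_\infty L^\star$ and $M(\sigma)\le2nm_\infty$, and Theorem 2 gives the claim. ∎

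### E.2 Proof of Corollary 2

Let solver $0$ be the universal search that gives its $u$-th step to solver $i$, where $2^{i-1}$ is the largest power of two dividing $u$. Then $r_{t,0}\le2^jr_{t,j}<\infty$.

In phase $k=1,2,\dots$, handle the instances $2^{k-1}\le t<2^k$ with a fresh copy of `RTS-L` on the solvers $0,1,\dots,k$. The algorithm does not use the horizon, so Corollary 1 also covers an unfinished phase.

The phases $k<j$ have finite expected cost, by Corollary 1 applied with solver $0$. Call this cost $K_j$.

For a phase $k\ge j$, let $V_{j,k}$ be the part of $V_j$ that falls in it. The expected cost of the phase exceeds the time of solver $j$ on the same instances by at most
$$O\Big(\sqrt{(k+1)V_{j,k}}+(k+1)M_j\log^3(k+1)\Big).$$
There are $O(\log T)$ phases. By Cauchy–Schwarz, the first terms sum to $O(\sqrt{V_j}\log T)$. The second terms sum to $O(M_j\log^3T)$. ∎
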